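\documentclass[leqno,11pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\are}{ARE}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ind}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hyp}{{}_2F_1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmA}{Theorem A: Hypergeometric transformations}
\newtheorem*{thmB}{Theorem B: Gegenbauer polynomials}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Monotonicity of the asymptotic relative efficiency between correlation statistics in elliptical models: sharp dimension thresholds}
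\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bivariate normal model, the pairwise asymptotic relative efficiencies $\are_{R,T}$, $\are_{T,S}$ and $\are_{R,S}$ of Pearson's $R$, Kendall's $T$ and Spearman's $S$ increase with the absolute value of the correlation $\rho$, as Molzon and Pinelis proved. We ask how much of this is due to normality. Let the two variables be coordinates of a $d$-dimensional elliptical vector. We show that the $m$th derivative of $\are_{R,T}$ with respect to $\rho^2$ is nonnegative for every radial law if and only if $d\ge2m+2$. In particular, $\are_{R,T}$ strictly increases with $|\rho|$ in every unimodal bivariate elliptical model, except for the uniform law on an ellipse, where it is identically $1$. An arbitrarily small departure from unimodality can destroy this. The two statements involving $S$ fail in every dimension: for a scale mixture of three normal laws, $\are_{T,S}$ and $\are_{R,S}$ can drop by an arbitrarily large factor. The proofs use a positive integral representation for the derivatives of the asymptotic variance of $T$ and need no computer calculation.
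\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A hypothesis $\rho=\rho_0$ about a correlation parameter can be tested with Pearson's $R$, Spearman's $S$ or Kendall's $T$, and the relative merits of these tests depend on $\rho_0$. For normal samples, Molzon and Pinelis \cite{MP} proved that each of the asymptotic relative efficiencies $\are_{R,T}$, $\are_{T,S}$ and $\are_{R,S}$ increases with $|\rho_0|$. They deduced this from the monotonicity of certain second divided differences, which they established by applying l'Hospital-type rules and computer algebra to explicit normal-theory formulas. Further comparisons at normal and contaminated normal laws are in \cite{CD,Xu}, and $\are_{T,S}$ at independence is studied for general models in \cite{Pin}.

Rank statistics are mostly used when normality is in doubt, and elliptical models are the usual wider setting. There the mean of $T$ is the same function of $\rho$ for all radial laws \cite{LMS}, while that of $S$ is not \cite{HL}. The asymptotic variance of $T$ does depend on the radial law. Dengler \cite{Den} evaluated it for uncorrelated Student laws, and Koike and Hofert \cite{KH} estimated it by simulation, as a function of $\rho$, for a Student copula. We know of no earlier theorem on the monotonicity of these efficiencies in $\rho$ for general elliptical laws.

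Here we determine which of the three monotonicity statements of \cite{MP} survive when the radial law is arbitrary. The answer depends on the dimension $d$ of the elliptical vector from which the two variables are taken. The statement for $(R,T)$ holds for all radial laws exactly when $d\ge4$, and each two further dimensions fix the sign of exactly one more derivative in $\rho^2$ (Theorem~\ref{thm:main}). The statements for $(T,S)$ and $(R,S)$ fail for every $d$ (Theorem~\ref{thm:S}).

If $\sqrt n\,(T_j-\mu_{T_j}(\rho))$ is asymptotically normal with mean $0$ and variance $\sigma^2_{T_j}(\rho)>0$ for $j=1,2$, we put
\begin{equation}\label{eq:are}
\are_{T_1,T_2}(\rho):=\frac{\sigma_{T_2}^2(\rho)}{\sigma_{T_1}^2(\rho)}\,
\frac{\mu_{T_1}'(\rho)^2}{\mu_{T_2}'(\rho)^2}.
\end{equation}
This is Pitman's efficiency at the null value $\rho$ whenever the convergence is locally uniform in $\rho$; see \cite{Noe,Pin}. For $S$ and $T$ the uniformity is given by \cite[Proposition~3.1]{Pin}. For $R$, in the models below with finite fourth moments, it follows from the delta method.

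The proof of the main theorem starts from a Fourier series for $\sigma_T^2$ in the angle $\arccos\rho$, whose coefficients are mean squares. If the law extends to $\R^{2\nu}$, the quantities being squared turn out to be, from the $\nu$th onward, Gegenbauer coefficients of positive measures. By Gegenbauer's product formula the same is true of their squares, and this gives the sign of the $\nu$th derivative of the variance. The special-function tools are classical and are collected as Theorems~A and~B in Section~\ref{sec:mon}. Their use in proving positivity, together with Bateman's fractional integral, is expounded by Askey \cite{Ask}. The principle that differentiation carries convolution on a sphere to convolution on the sphere two dimensions higher appears in \cite{BzC}.

\section{Monotonicity properties of the ARE in elliptical models}\label{sec:results}

Let $Z=(Z',Z'')$ be a random point in the plane with a rotation-invariant density $\pi^{-1}f(|z|^2)$. Then the \emph{generator} $f$ is the density of $V:=|Z|^2$. For $\rho\in(-1,1)$, let $(X_1,Y_1),(X_2,Y_2),\dotsc$ be independent copies of
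\[
(X,Y):=\bigl(Z',\ \rho Z'+\sqrt{1-\rho^2}\,Z''\bigr).
\]
Let $R$ be the sample correlation coefficient of the first $n$ pairs, $S$ that of their ranks, and
\[
T:=T_n:=\binom n2^{-1}\sum_{1\le i<j\le n}\sign(X_i-X_j)\sign(Y_i-Y_j).
\]
Location and scale parameters do not affect these statistics and are omitted.

For $d\ge2$, let $\F_d$ be the set of generators for which $Z$ is distributed as the first two coordinates of a rotation-invariant random vector in $\R^d$. Thus $\F_2\supset\F_3\supset\dotsb$, and $\F_d$ describes the bivariate margins of $d$-dimensional elliptical laws. Scale mixtures of normal laws, such as the Student laws, belong to every $\F_d$.

For an integer $\nu\ge1$, one has $f\in\F_{2\nu}$ if and only if
\begin{equation}\label{eq:WB}
V\overset{\mathrm d}=WB_0,\qquad B_0\sim\mathrm{Beta}(1,\nu-1),
\end{equation}
for some $W>0$ independent of $B_0$; see \cite[Chapter~2]{FKN}. Here $W$ is the squared length of the vector in $\R^{2\nu}$, and $B_0:=1$ if $\nu=1$. For $\nu=2$, \eqref{eq:WB} says that $f$ is a mixture of uniform densities on intervals $(0,w)$. So $\F_4$ consists of the nonincreasing generators, that is, of the \emph{unimodal} models. More generally, $\F_{2m+2}$ consists of the generators that are $m$ times monotone in the sense of Williamson \cite{Wil}.

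Put
\[
\Sigma(t):=\sigma_T^2(\sqrt t\,)\quad\text{and}\quad G(t):=\frac{\Sigma(t)}{1-t}
\qquad\text{for }t\in[0,1).
\]
Whenever $R$ is mentioned we assume that $\E V^2<\infty$. Then, as shown in Section~\ref{sec:var},
\begin{equation}\label{eq:areG}
\are_{R,T}(\rho)=\frac{\pi^2}{4\kappa}\,G(\rho^2),\qquad\text{where }\kappa:=\frac{\E V^2}{2(\E V)^2}.
\end{equation}
We state the main result for $G$, since this requires no moment condition.

\begin{thm}\label{thm:main}
Let $m\ge1$ and $d\ge2$ be integers.
\begin{enumerate}
\item[(i)] If $d\ge2m+2$ and $f\in\F_d$, then $G$ is $m$ times continuously differentiable on $(0,1)$, and
\[
G^{(m)}>0\quad\text{on }(0,1),
\]
with one exception. If $d=2m+2$ and $Z$ is the projection of a uniform point on a sphere in $\R^d$, then $G^{(m)}=0$ identically.
\item[(ii)] If $d\le2m+1$, then there is a compactly supported $f\in\F_d$ for which $G$ is a polynomial and $G^{(m)}<0$ on $[0,\frac19]$.
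\end{enumerate}
\end{thm}

The proofs of this theorem and of the statements below are in Section~\ref{sec:proofs}. The case $m=1$ gives the following.

\begin{cor}\label{cor:mon}
In every unimodal elliptical model, $\are_{R,T}(\rho)$ is strictly increasing in $|\rho|$, unless $(X,Y)$ is uniform on the interior of an ellipse, in which case $\are_{R,T}=1$ identically. On the other hand, if $f(v)$ is proportional to $\bigl(1+\varepsilon(3v-1)^2\bigr)\ind{0<v<1}$ and $\varepsilon>0$ is small enough, then $\are_{R,T}$ is strictly decreasing on $[0,\frac13]$.
\end{cor}

Following \cite{MP}, consider next
\[
q_a(\rho):=\frac{\are_{R,T}(\rho)-\are_{R,T}(a)-\are_{R,T}'(a)(\rho-a)}{(\rho-a)^2},
\qquad \rho\in(0,1)\setminus\{a\},
\]
with left limits understood when $a=1$. In \cite{MP}, $q_0$ and $q_1$ are shown to increase in the normal model, and the other values of $a$ are left open.

\begin{cor}\label{cor:quad}\
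\begin{enumerate}
\item[(i)] The function $q_0$ is nondecreasing for all $f\in\F_d$ if and only if $d\ge6$. For $f\in\F_6$,
\[
q_0(0+)\,\rho^2\le\are_{R,T}(\rho)-\are_{R,T}(0)\le\bigl(\are_{R,T}(1-)-\are_{R,T}(0)\bigr)\rho^2,
\]
where $\are_{R,T}(1-)$ may be infinite.
\item[(ii)] If $f\in\F_8$, then $q_a$ is strictly increasing for every $a\in[0,1)$, and also for $a=1$ when $\are_{R,T}'(1-)<\infty$.
\end{enumerate}
\end{cor}

We have not determined whether the dimension $8$ in part (ii) can be lowered to $6$ or $7$. The method also yields a statement for finite samples.

\begin{prop}\label{prop:var}
For every generator and every $n\ge2$, both $\sigma_T^2$ and $\var T_n$ are nonincreasing in $|\rho|$. In unimodal models both are concave functions of $\rho^2$.
\end{prop}

\begin{remark}
The correlation coefficient computed from any affine equivariant, asymptotically normal estimator of scatter has asymptotic variance $c(1-\rho^2)^2$, with $c$ not depending on $\rho$; this follows from \cite{Tyl}. For such a statistic, \eqref{eq:areG} holds with $c$ in place of $\kappa$. Hence Theorem~\ref{thm:main} also describes how $T$ compares with $M$-estimators and, in regular models, with the maximum likelihood estimator. Since $G$ depends only on the copula, the theorem applies to elliptical copulas with arbitrary continuous margins as well.
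\end{remark}

For the two pairs involving Spearman's statistic, no dimension is large enough.

\begin{thm}\label{thm:S}
For every $K>0$ there are a scale mixture of three normal laws and numbers $0<\rho_1<\rho_2<1$ such that
\[
\are_{R,S}(\rho_1)>K\are_{R,S}(\rho_2)\quad\text{and}\quad
\are_{T,S}(\rho_1)>K\are_{T,S}(\rho_2).
\]
\end{thm}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:var} expands $\sigma_T^2$ in a Fourier series. Section~\ref{sec:mon} turns this series into a representation of $\Sigma^{(\nu)}$ and proves the results about $R$ and $T$. Section~\ref{sec:S} treats $S$. Throughout, $\rho=\cos\gamma$ with $\gamma\in(0,\pi)$, and $(a)_j:=a(a+1)\dotsm(a+j-1)$.

\subsection{Expressions for the asymptotic means and variances of $R$ and $T$}\label{sec:var}

Identify $\R^2$ with $\mathbb C$. After a rotation of $Z$ we may write
\begin{equation}\label{eq:polar}
Z=\sqrt V e^{i\theta},\qquad X=\sqrt V\sin(\theta+\tfrac\gamma2),\qquad Y=\sqrt V\sin(\theta-\tfrac\gamma2),
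\end{equation}
where $\theta$ is uniform and independent of $V$. Then $\E X^2=\frac12\E V$ and
\[
XY-\tfrac\rho2(X^2+Y^2)=-\tfrac12V\sin^2\gamma\,\cos2\theta .
\]
The influence function of $R$ is the last expression divided by $\E X^2$. This gives the well-known formulas
\begin{equation}\label{eq:R}
\mu_R(\rho)=\rho,\qquad\sigma_R^2(\rho)=\kappa(1-\rho^2)^2.
\end{equation}

To describe $T$, define for integers $k\ge1$ and $v>0$
\begin{gather}
Q_k(u):=\hyp(-k,k;1;u)=\frac1{(k-1)!}\,\frac{d^{k-1}}{du^{k-1}}\bigl[u^{k-1}(1-u)^k\bigr],\label{eq:Q}\\
c_k(v):=\E\bigl[Q_k(V/v)\ind{V<v}\bigr],\qquad\lambda_k:=\E c_k(V)^2.\label{eq:c}
\end{gather}
Both expressions in \eqref{eq:Q} equal $\sum_j\binom kj\binom{k+j-1}j(-u)^j$. Integrating by parts $k-1$ times, we find for integers $j\ge0$
\begin{equation}\label{eq:mom}
\int_0^1Q_k(u)u^j\,du=
\begin{cases}
0&\text{if }j\le k-2,\\[2pt]
\dfrac{(-1)^{k-1}k\,(j!)^2}{(j-k+1)!\,(j+k+1)!}&\text{if }j\ge k-1.
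\end{cases}
\end{equation}

\begin{lem}\label{lem:fourier}
For every generator, $0\le\lambda_k\le1$ for all $k$, $\lambda_1>0$, and
\begin{equation}\label{eq:fourier}
\mu_T(\rho)=1-\frac{2\gamma}\pi=\frac2\pi\arcsin\rho,\qquad
\sigma_T^2(\rho)=\frac{32}{\pi^2}\sum_{k\ge1}\frac{\lambda_k}{k^2}\sin^2k\gamma .
\end{equation}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:arg}
\E e^{2ik\arg(\sqrt v-Z)}=c_k(v).
\end{equation}
Condition on $s:=\sqrt{V/v}$, which is a.s.\ different from $1$. The conditional expectation is the mean over the circle $|z|=1$ of
\[
\Bigl(\frac{1-sz}{1-s/z}\Bigr)^k=\frac{z^k(1-sz)^k}{(z-s)^k}.
\]
If $s>1$, this function is holomorphic on the closed unit disc and vanishes at $0$, so the mean is $0$. If $s<1$, multiply the binomial series of $(1-sz)^k$ and $(1-s/z)^{-k}$. The constant term of the product is $Q_k(s^2)$. This proves \eqref{eq:arg}, and hence $|c_k|\le1$. Also $\lambda_1>0$, because $c_1(v)=\E(1-V/v)_+$ and $V$ is not constant.

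By \eqref{eq:polar}, the kernel of $T$ equals $h(\arg(Z_1-Z_2))$, where $h=-1$ within distance $\gamma/2$ of $\pi\mathbb Z$ and $h=1$ elsewhere. Away from the jumps,
\[
h(\psi)=1-\frac{2\gamma}\pi-\frac4\pi\sum_{k\ge1}\frac{\sin k\gamma}k\cos2k\psi ,
\]
and the partial sums are uniformly bounded. Let $g(z):=\E h(\arg(z-Z))$. Rotation invariance, dominated convergence and \eqref{eq:arg} give
\[
g(\sqrt v\,e^{i\theta})=1-\frac{2\gamma}\pi-\frac4\pi\sum_{k\ge1}\frac{\sin k\gamma}k\,c_k(v)\cos2k\theta .
\]
By Hoeffding's theorem \cite{Hoe}, $\mu_T=\E g(Z)$ and $\sigma_T^2=4\var g(Z)$. Parseval's identity in $\theta$ now yields \eqref{eq:fourier}.
\end{proof}

The lemma shows that $\sigma_T^2$ is even, positive and continuous, and that $\Sigma(1-)=0$. Together with \eqref{eq:are} and \eqref{eq:R}, it gives \eqref{eq:areG} and
\begin{equation}\label{eq:areseries}
\are_{R,T}(\cos\gamma)=\frac8\kappa\sum_{k\ge1}\lambda_k\Bigl(\frac{\sin k\gamma}{k\sin\gamma}\Bigr)^2.
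\end{equation}
The terms with $k\ge3$ oscillate, so the signs of the $\lambda_k$ alone do not decide monotonicity.

\subsection{Proofs of monotonicity and of the sharpness of the thresholds}\label{sec:mon}

We use the following standard facts; see \cite[\S\S15.8, 18.3, 18.5, 18.9, 18.17]{DLMF}.

\begin{thmA}
For $0\le s<1$ and $c>0$,
\[
\hyp(a,b;c;s)=(1-s)^{c-a-b}\,\hyp(c-a,c-b;c;s).
\]
If, moreover, $j\ge0$ is an integer and $b-c-j+1>0$, then
\[
\hyp(-j,b;c;s)=\frac{(c-b)_j}{(c)_j}\,\hyp(-j,b;b-c-j+1;1-s).
\]
\end{thmA}

\begin{thmB}
Fix an integer $\nu\ge1$. Let $C_j=C_j^{(\nu)}$ be the Gegenbauer polynomials, let $P_j:=C_j/C_j(1)$, and let $w_\nu$ be the probability density on $(-1,1)$ proportional to $(1-x^2)^{\nu-1/2}$.
\begin{enumerate}
\item[(i)] $P_j(2y-1)=(-1)^j\,\hyp(-j,j+2\nu;\nu+\frac12;y)$.
\item[(ii)] $\int C_iP_jw_\nu=\frac\nu{j+\nu}\ind{i=j}$, and the resulting orthogonal expansion of any $C^\infty$ function on $[-1,1]$ converges to it uniformly.
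\item[(iii)] If $\mathcal T_k$ is the Chebyshev polynomial, $\mathcal T_k(\cos\psi)=\cos k\psi$, then $\frac{d^\nu}{dx^\nu}\mathcal T_k=2^{\nu-1}(\nu-1)!\,k\,C_{k-\nu}$ for $k\ge\nu$.
\item[(iv)] If $\zeta$ has density proportional to $(1-x^2)^{\nu-1}$ on $(-1,1)$, then for $x,y\in[-1,1]$
\[
P_j(x)P_j(y)=\E P_j\bigl(xy+\zeta\sqrt{1-x^2}\sqrt{1-y^2}\,\bigr).
\]
\end{enumerate}
\end{thmB}

In the next two lemmas, $\nu\ge1$ is an integer, $f\in\F_{2\nu}$, and $W$ is as in \eqref{eq:WB}.

\begin{lem}\label{lem:coef}
There is an integrable function $p\ge0$ on $(-1,1)$ such that
\begin{equation}\label{eq:lam}
\frac{\lambda_k}{k^2}=\frac1{\nu^2}\int_{-1}^1P_{k-\nu}(x)\,p(x)\,dx\qquad\text{for all }k\ge\nu .
\end{equation}
If $W$ is constant, then $p=0$ a.e. Otherwise $\int_{x_0}^1p>0$ for every $x_0\in(-1,1)$.
\end{lem}

\begin{proof}
Let $k=j+\nu$ with $j\ge0$. We compute $c_k(v)$ from \eqref{eq:c} by conditioning on $W$.

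Suppose first that $W\ge v$. If $\nu\ge2$, the conditional density of $V$ on $(0,v)$ is a polynomial of degree $\nu-2\le k-2$, so the contribution to $c_k(v)$ is $0$ by \eqref{eq:mom}. If $\nu=1$, the contribution is $0$ because $V=W$.

Suppose next that $s:=W/v<1$. Since $\E B_0^i=i!/(\nu)_i$, the contribution is
\begin{align*}
\E Q_k(sB_0)=\hyp(-k,k;\nu;s)
&=(1-s)^\nu\,\hyp(-j,j+2\nu;\nu;s)\\
&=\frac k\nu\,(1-s)^\nu(-1)^j\,\hyp(-j,j+2\nu;\nu+1;1-s).
\end{align*}
Here we used both parts of Theorem~A and the identity $(-j-\nu)_j/(\nu)_j=(-1)^jk/\nu$. Let $B\sim\mathrm{Beta}(\nu+\frac12,\frac12)$, so that $\E B^i=(\nu+\frac12)_i/(\nu+1)_i$. Taking expectations term by term in Theorem~B(i), we get the following case of Bateman's integral:
\[
(-1)^j\,\hyp(-j,j+2\nu;\nu+1;1-s)=\E P_j\bigl(2(1-s)B-1\bigr).
\]
The two cases together give, with $B$ independent of $W$,
\begin{equation}\label{eq:cpos}
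c_k(v)=\frac k\nu\,\E\bigl[\omega^\nu P_j(2\omega B-1)\bigr],\qquad\omega:=(1-W/v)_+ .
\end{equation}

Now let $V,W_1,W_2,B_1,B_2,\zeta$ be independent, where the $W_i$ are copies of $W$, the $B_i$ are copies of $B$, and $\zeta$ is as in Theorem~B(iv). Put
\[
\omega_i:=(1-W_i/V)_+,\qquad\xi_i:=2\omega_iB_i-1,\qquad
\xi:=\xi_1\xi_2+\zeta\sqrt{1-\xi_1^2}\sqrt{1-\xi_2^2}.
\]
By \eqref{eq:cpos} and Theorem~B(iv),
\[
\frac{\nu^2}{k^2}\,\lambda_k=\E\bigl[(\omega_1\omega_2)^\nu P_j(\xi_1)P_j(\xi_2)\bigr]
=\E\bigl[(\omega_1\omega_2)^\nu P_j(\xi)\bigr].
\]
On the event $\Omega:=\{\omega_1\omega_2>0\}$ we have $|\xi_1|,|\xi_2|<1$ a.s. Since $\zeta$ has a density, the finite measure $A\mapsto\E[(\omega_1\omega_2)^\nu\ind{\xi\in A}]$ has a density $p$. This proves \eqref{eq:lam}.

If $W$ is constant, then $V\le W_1$ a.s., so $\P(\Omega)=0$ and $p=0$. Otherwise choose $w$ with $\P(W<w)>0$ and $\P(W>w)>0$. By \eqref{eq:WB}, $\P(V>w)>0$, so $\P(\Omega)>0$. The variables $B_1,B_2$ are independent of $\Omega$ and are arbitrarily small with positive probability. When they are small enough, $\xi_1$ and $\xi_2$ are so close to $-1$ that $\xi>x_0$, whatever the values of the other variables. Hence $\int_{x_0}^1p>0$.
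\end{proof}

\begin{lem}\label{lem:deriv}
The function $\Sigma$ is $\nu-1$ times continuously differentiable on $(0,1)$, $\Sigma^{(\nu-1)}$ is locally absolutely continuous, and
\begin{equation}\label{eq:deriv}
-\Sigma^{(\nu)}(t)=\frac{2^{2\nu+3}(\nu-1)!}{\pi^2\nu}\;\frac{p(2t-1)}{w_\nu(2t-1)}\ge0
\qquad\text{for a.e. }t\in(0,1).
\end{equation}
\end{lem}

\begin{proof}
In the variable $x=2t-1=\cos2\gamma$, formula \eqref{eq:fourier} reads
\[
\tilde\Sigma(x):=\Sigma\bigl(\tfrac{1+x}2\bigr)=\frac{16}{\pi^2}\sum_{k\ge1}\frac{\lambda_k}{k^2}\bigl(1-\mathcal T_k(x)\bigr).
\]
The series converges uniformly, so it may be differentiated term by term in the sense of distributions. After $\nu$ differentiations the terms with $k<\nu$ disappear. Let $\varphi\in C_c^\infty(-1,1)$. By \eqref{eq:lam} and Theorem~B(iii),
\[
-\langle\tilde\Sigma^{(\nu)},\varphi\rangle
=\frac{2^{\nu+3}(\nu-1)!}{\pi^2\nu}\sum_{j\ge0}\frac{j+\nu}\nu\Bigl(\int C_j\varphi\Bigr)\Bigl(\int P_j\,p\Bigr).
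\]
By Theorem~B(ii), the series $\sum_j\frac{j+\nu}\nu\bigl(\int C_j\varphi\bigr)P_j$ converges uniformly to the smooth function $\varphi/w_\nu$. As $p$ is integrable, the sum in the last display equals $\int\varphi\,p/w_\nu$. Thus the $\nu$th distributional derivative of the continuous function $\tilde\Sigma$ is a constant multiple of the locally integrable function $p/w_\nu$. This gives the stated regularity. Returning to the variable $t$ contributes a factor $2^\nu$ and gives \eqref{eq:deriv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i)]
Apply Lemmas~\ref{lem:coef} and~\ref{lem:deriv} with $\nu=m+1$, taking for $W$ the sum of the squares of the first $2m+2$ coordinates of the vector in $\R^d$. This $W$ is constant precisely in the exceptional case of the theorem. The function $G$ has the same smoothness on $(0,1)$ as $\Sigma$.

Put $H(t):=(1-t)^{m+1}G^{(m)}(t)$. Leibniz's rule, applied to $\Sigma(t)=(1-t)G(t)$, gives
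\[
H'(t)=(1-t)^m\,\Sigma^{(m+1)}(t)\le0\quad\text{a.e.}
\]
Hence $H(1-)$ exists in $[-\infty,\infty)$. Suppose it is not $0$. Then for some $c>0$ and one choice of sign, $\pm G^{(m)}(t)\ge c(1-t)^{-m-1}$ for all $t$ near $1$. Integrating $m$ times, we get $\liminf_{t\uparrow1}\pm(1-t)G(t)\ge c/m!$, which contradicts $\Sigma(1-)=0$. So $H(1-)=0$, and
\[
G^{(m)}(t)=\frac1{(1-t)^{m+1}}\int_t^1(1-u)^m\bigl(-\Sigma^{(m+1)}(u)\bigr)\,du .
\]
By \eqref{eq:deriv} and the last part of Lemma~\ref{lem:coef}, this vanishes identically if $W$ is constant and is positive for all $t\in(0,1)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (ii)]
The classes $\F_d$ decrease, so we may take $d=2m+1$. We perturb the exceptional generator $m(1-v)^{m-1}$, $0<v<1$, of part (i).

For $i=0,1,2$, integrate the function $(1-|z|^2)^{i-1/2}$ on the unit ball of $\R^{2m+1}$ over the last $2m-1$ coordinates. The result is a positive multiple of $(1-v)^{m-1+i}$, where $v=z_1^2+z_2^2$. Consequently, for any polynomial $L$ of degree at most $2$, the function $(1-v)^{m-1}(1+\varepsilon L(v))$ is proportional to the margin of $(1-|z|^2)^{-1/2}(1+\varepsilon\tilde L(|z|^2))$, where $\tilde L$ is a polynomial not depending on $\varepsilon$. For small $\varepsilon>0$ the latter function is positive on the ball. So the generator
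\[
f(v)=\mathrm{const}\cdot(1-v)^{m-1}\bigl(1+\varepsilon L(v)\bigr)=:\sum_{j=0}^{m+1}f_jv^j,\qquad0<v<1,
\]
belongs to $\F_{2m+1}$. The two leading coefficients of $(1-v)^{m-1}L(v)$ can be prescribed at will. Choose $L$, independently of $\varepsilon$, so that
\begin{equation}\label{eq:choice}
f_{m+1}\ne0\quad\text{and}\quad f_m=-\tfrac{m+1}3\,f_{m+1}.
\end{equation}

For $0<v<1$ we have $c_k(v)=\sum_jf_jv^{j+1}\int_0^1Q_k(u)u^j\,du$. By \eqref{eq:mom} and \eqref{eq:choice}, $c_k(v)=0$ for $k>m+2$, and
\[
\frac{|c_{m+2}(v)|}{m+2}=A\,v^{m+2},\qquad
\frac{|c_{m+1}(v)|}{m+1}=A\,(2m+4)\,v^{m+1}|v-b|,
\]
where $A:=|f_{m+1}|\,((m+1)!)^2/(2m+4)!$ and $b:=\frac{2m+3}{3m+3}$.

As $\varepsilon\downarrow0$, the moments of $V$ tend to the moments $M_j$ of $\mathrm{Beta}(1,m)$. These satisfy $M_j/M_{j-1}=j/(j+m)$, so that $b=M_{2m+3}/M_{2m+2}$. Therefore
\begin{align*}
r_\varepsilon:=\frac{\lambda_{m+1}/(m+1)^2}{\lambda_{m+2}/(m+2)^2}
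&=(2m+4)^2\,\frac{\E V^{2m+2}(V-b)^2}{\E V^{2m+4}}\\
&\longrightarrow(2m+4)^2\Bigl(1-\frac{M_{2m+3}^2}{M_{2m+2}M_{2m+4}}\Bigr)=\frac{2m(m+2)}{3(m+1)}.
\end{align*}

Next, $\sin k\gamma/\sin\gamma=(2\rho)^{k-1}-(k-2)(2\rho)^{k-3}+\dotsb$ for $k\ge2$. Its square is a polynomial in $t=\rho^2$ with leading terms $4^{k-1}\bigl(t^{k-1}-\frac{k-2}2t^{k-2}\bigr)$. Thus, by \eqref{eq:fourier}, $G$ is a polynomial, only $k=m+1$ and $k=m+2$ contribute to $G^{(m)}$, and
\[
G^{(m)}(t)=\frac{32}{\pi^2}\,\frac{4^m\,m!\,\lambda_{m+2}}{(m+2)^2}\,\bigl(4(m+1)t-2m+r_\varepsilon\bigr).
\]
This is a strictly increasing linear function of $t$. As $\varepsilon\downarrow0$, its zero tends to $\frac{m(2m+1)}{6(m+1)^2}\ge\frac18$. Hence $G^{(m)}<0$ on $[0,\frac19]$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mon}]
Use \eqref{eq:areG} and Theorem~\ref{thm:main}(i) with $m=1$ and $d=4$. In the exceptional case we may assume that $V$ is uniform on $(0,1)$, so that $Z$ is uniform on the unit disc. Then \eqref{eq:mom} gives $c_1(v)=v/2$ and $c_k(v)=0$ for $k\ge2$ and $v<1$. So $\lambda_1=\frac1{12}$ and $\kappa=\frac23$, and \eqref{eq:areseries} equals $1$. The last assertion is the case $m=1$, $L(v)=(3v-1)^2$ of the preceding proof.
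\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
Let $f\in\F_6$. By Theorem~\ref{thm:main}(i), $G$ is increasing and convex on $[0,1)$. Hence $\are_{R,T}'(0)=0$, and
\[
q_0(\rho)=\frac{\pi^2}{4\kappa}\,\frac{G(\rho^2)-G(0)}{\rho^2}
\]
is nondecreasing. The stated bounds are the inequalities $q_0(0+)\le q_0\le q_0(1-)$. If $d\le5$, Theorem~\ref{thm:main}(ii) with $m=2$ gives a polynomial $G$ that is strictly concave on $[0,\frac19]$, and then $q_0$ strictly decreases on $(0,\frac13]$.

Now let $f\in\F_8$. Then $G'>0$, $G''>0$ and $G'''\ge0$, so
\[
\frac{d^3}{d\rho^3}\,G(\rho^2)=12\rho\,G''(\rho^2)+8\rho^3G'''(\rho^2)>0\quad\text{on }(0,1).
\]
Thus $\are_{R,T}''$ is positive and strictly increasing on $(0,1)$. Part (ii) follows from Taylor's formula
\[
q_a(\rho)=\int_0^1(1-u)\are_{R,T}''\bigl(a+u(\rho-a)\bigr)\,du,
\]
which also holds for $a=1$ if $\are_{R,T}'(1-)<\infty$.
\end{proof}

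\begin{proof}[Proof of Proposition~\ref{prop:var}]
The claims about $\sigma_T^2$ are Lemma~\ref{lem:deriv} with $\nu=1$ and $\nu=2$. By the variance formula for $U$-statistics \cite{Hoe},
\[
n(n-1)\var T_n=(n-2)\sigma_T^2+2(1-\mu_T^2).
\]
It remains to note that $\mu_T^2=\frac4{\pi^2}\arcsin^2\rho$ is a power series in $\rho^2$ with nonnegative coefficients.
\end{proof}

\subsection{Failure of monotonicity for the pairs involving $S$}\label{sec:S}

Let $F$ be the common distribution function of $X$ and $Y$, and put
\[
U:=F(X),\qquad U':=F(Y),\qquad D:=U-U',\qquad\delta:=(\E D^4)^{1/2}.
\]

\begin{lem}\label{lem:S}
For every generator, $\bigl|\frac16\sigma_S(\rho)-\delta\bigr|\le(\gamma\delta)^{2/3}+2\gamma^{5/6}\delta^{1/3}$.
\end{lem}

\begin{proof}
The pair $(U,U')$ is exchangeable. Hoeffding's formula (see \cite{Hoe} or \cite[Section~3.1]{MP}) therefore reads
\begin{equation}\label{eq:siS}
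\sigma_S^2=144\var\bigl(UU'+\alpha(U)+\alpha(U')\bigr),\qquad\alpha(u):=\E\bigl[U'\ind{U>u}\bigr].
\end{equation}
With $\beta(u):=2\E[D\ind{U>u}]=1-u^2-2\alpha(u)$, this becomes
\[
\sigma_S^2=36\var\bigl(D^2+\beta(U)+\beta(U')\bigr).
\]
By the triangle inequality in $L^2$,
\[
\bigl|\tfrac16\sigma_S-\delta\bigr|\le\E D^2+2\Bigl(\int_0^1\beta^2\Bigr)^{1/2}.
\]
Exchangeability gives $\beta(u)=\E\bigl[|D|\ind{u\text{ lies between }U\text{ and }U'}\bigr]$. Hence $0\le\beta\le\E|D|$ and $\int_0^1\beta=\E D^2$, so that $\int_0^1\beta^2\le\E|D|\,\E D^2$.

Next, $|F(x)-F(y)|\le\P\bigl((X-x)(Y-y)<0\bigr)$, and so $\E|D|\le\frac12(1-\mu_T)\le\gamma$. H\"older's inequality then gives $\E D^2\le(\E|D|)^{2/3}(\E D^4)^{1/3}\le(\gamma\delta)^{2/3}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
Let $N$ be large. Take $(X,Y)=\Lambda\,(X_0,Y_0)$, where $(X_0,Y_0)$ is a standard normal pair with correlation $\rho$, and the independent scale $\Lambda$ satisfies
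\[
\P(\Lambda=N^4)=N^{-4},\qquad\P(\Lambda=N^{-5})=N^{-2},\qquad\P(\Lambda=1)=1-N^{-2}-N^{-4}.
\]
The density of $(X,Y)$ is positive, so $\sigma_S>0$ by \eqref{eq:siS}. Put $\gamma_1:=N^{-4}$, $\gamma_2:=N^{-5}$ and $\rho_i:=\cos\gamma_i$. By \eqref{eq:are} and \eqref{eq:R},
\begin{equation}\label{eq:RS}
\are_{R,S}(\rho)=\frac1\kappa\Bigl(\frac{\sigma_S(\rho)}{\sin^2\gamma}\Bigr)^2\frac1{\mu_S'(\rho)^2}.
\end{equation}
We show that the large scale governs $\sigma_S/\sin^2\gamma$ at both points, while the small scale makes $\mu_S'$ large at $\rho_2$ only. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\emph{The variance.} Write $X_0=M+\Delta$ and $Y_0=M-\Delta$, where $M$ and $\Delta$ are independent centered normal variables with standard deviations $\cos\frac\gamma2$ and $\sin\frac\gamma2$. For $\ell>0$ let
\[
J(\ell):=\E|\Phi(\ell X_0)-\Phi(\ell Y_0)|^4,
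\]
where $\Phi$ is the standard normal distribution function. Given $\Delta$, the function $x\mapsto|\Phi(\ell(x+\Delta))-\Phi(\ell(x-\Delta))|$ has integral $2|\Delta|$ and is at most $\min(1,\ell|\Delta|)$. For $\gamma\le1$ the density of $M$ is bounded by $C$, so
\[
J(\ell)\le C\min(\gamma,\ell^3\gamma^4).
\]
Also $J(1/\gamma)\ge c\gamma$, as one sees by restricting to the event $\{|M|\le\gamma\le|\Delta|\}$.

We have $F(x)=(1-N^{-2}-N^{-4})\Phi(x)+N^{-2}\Phi(N^5x)+N^{-4}\Phi(N^{-4}x)$, and the three corresponding terms of $D$ have the same sign. At $\gamma=\gamma_1$, keep only the first term and the event $\{\Lambda=N^4\}$. This gives
\[
\delta^2\ge cN^{-4}J(1/\gamma_1)\ge cN^{-8}.
\]
The two error terms in Lemma~\ref{lem:S}, divided by $\delta$, are then $O(N^{-4/3})$ and $O(N^{-2/3})$. Hence $\sigma_S(\rho_1)\ge cN^{-4}$.

At $\gamma=\gamma_2$, use $J(\ell)\le C\ell^3\gamma^4$ for the first term of $D$ and $J(\ell)\le C\gamma$ for the other two. Since $\E\Lambda^3\le1+N^8$,
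\[
\delta^2\le C\bigl(\gamma_2^4\E\Lambda^3+N^{-8}\gamma_2\bigr)\le CN^{-12}.
\]
The error terms in Lemma~\ref{lem:S} are now $O(N^{-22/3})$ and $O(N^{-37/6})$, so $\sigma_S(\rho_2)\le CN^{-6}$. Altogether,
\begin{equation}\label{eq:varS}
\frac{\sigma_S(\rho_1)}{\sin^2\gamma_1}\ge cN^4\quad\text{and}\quad
\frac{\sigma_S(\rho_2)}{\sin^2\gamma_2}\le CN^4.
\end{equation}

\emph{The mean.} Recall that $\mu_S=3\E\sign(X_1-X_2)\sign(Y_1-Y_3)$. Given the scales $\Lambda_1,\Lambda_2,\Lambda_3$ of the three observations, the two differences are jointly normal with correlation $\rho/\sqrt\Gamma$, where
\[
\Gamma:=(1+\Lambda_2^2/\Lambda_1^2)(1+\Lambda_3^2/\Lambda_1^2).
\]
Therefore $\mu_S(\rho)=\frac6\pi\E\arcsin(\rho/\sqrt\Gamma)$ and
\[
\mu_S'(\rho)=\frac6\pi\,\E\bigl(\Gamma-1+\sin^2\gamma\bigr)^{-1/2}.
\]
We have $\Gamma-1\ge\Lambda_1^{-2}$ unless $\Lambda_2=\Lambda_3=N^{-5}$, an event of probability $N^{-4}$. Thus
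\[
\mu_S'(\rho_1)\le\frac6\pi\Bigl(\E\Lambda+\frac{N^{-4}}{\sin\gamma_1}\Bigr)\le C .
\]
On the other hand, the event $\{\Lambda_1=1,\ \Lambda_2=\Lambda_3=N^{-5}\}$ has probability at least $\frac12N^{-4}$, and on it $\Gamma-1+\sin^2\gamma_2\le4N^{-10}$. Thus $\mu_S'(\rho_2)\ge cN$.

Combining these two bounds with \eqref{eq:RS} and \eqref{eq:varS}, we obtain
\[
\are_{R,S}(\rho_1)\ge cN^2\are_{R,S}(\rho_2).
\]
Finally, $\are_{T,S}=\are_{R,S}/\are_{R,T}$, and $\are_{R,T}(\rho_1)<\are_{R,T}(\rho_2)$ by Corollary~\ref{cor:mon}. So the last display also holds for $\are_{T,S}$. It remains to take $N$ large enough.
\end{proof}

\end{document}
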